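\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\closs}{\mathcal{L}_{\mathrm{calib}}}
\newcommand{\fcl}{f^{\mathrm{lgt}}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\ab}{\bm{a}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_{\ell_2}}

\begin{document}

\title{On Sample Size, Model Confidence and Class-wise Calibration:\\ Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far a classifier's confidence can be trusted depends on the amount of data used to train and to calibrate it. Zhao, Chen and Oymak gave two theorems on this dependence: a small training set can make a linear classifier confidently wrong, and class-wise temperature scaling generalizes from a finite validation set. We give short proofs of both. The first follows from a one-line likelihood inequality, applied to three points in the plane, and never requires computing the trained classifier. The second follows from Hoeffding's inequality at one randomly drawn vector of temperatures, with no cover or union bound. The arguments also close a numerical gap in the original proof of the first theorem and reduce the constants in the second.
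\end{abstract}

\section{Introduction}

A classifier that reports $99\%$ confidence should be wrong on about one such prediction in a hundred. Modern networks are often wrong more frequently than this, and a common remedy is to rescale their logits using held-out data \cite{guo}. Sample size matters at both stages. Scarce training data can cause the over-confidence, and scarce validation data limits how well it can be corrected.

Zhao, Chen and Oymak \cite{zco} give one main theorem for each stage. This note reproves both, keeping their theorem numbers. The only external result we use is Hoeffding's inequality, and only for the second. Our contributions are the following.

\medskip
\noindent$\bullet$ {\bf Over-confidence from one inequality (Theorem \ref{thm:size}).} The original proof treats the small and the large dataset by different methods. For the small one, it finds the optimal weights, controls the class proportions by a Chernoff bound, and then bounds the optimal intercept. We choose the inputs so that all three steps disappear and one inequality handles both datasets. The proof also reaches the stated sample size $30n$, whereas the calculation in \cite{zco} uses $50n$.

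\medskip
\noindent$\bullet$ {\bf Generalization from one random guess (Theorem \ref{thm:cts}).} The original proof builds and counts a cover, applies Bernstein's inequality under a side condition on $n$, takes a union bound, and passes through two-sided uniform convergence. We draw one parameter at random and estimate one probability in two ways. The constants $8$ and $4$ improve to $2$ and $\sqrt2$.

\subsection{Related Works}

Temperature scaling was popularized by \cite{guo}. Later work studies its elementary properties \cite{mattei}, class-wise calibration methods \cite{panchenko}, and the over-confidence of logistic regression \cite{bai}. We know of no proofs of the two theorems besides those in \cite{zco}.

The use of three inputs, one of them rare, is due to \cite{zco}. So is the idea of bounding each sample's loss by the total loss of a reference classifier, which is applied there to the large dataset. Such comparisons also underlie margin results for the logistic loss \cite{rosset,wei}. Our change is to place the rare input so that this comparison settles the small dataset too.

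Covering is the standard approach to Lipschitz parametric classes; see for example \cite{sco}. Replacing a union bound by an average over a prior is familiar from PAC-Bayes theory \cite{mcallester} and is related to max-information \cite{dwork}. Closest to our argument is Proposition~2 of Blanchard and Fleuret \cite{bf}, which uses the same exchange of integrals for algorithms that output a set. We take that set to be a small box of temperatures. That a random parameter has a fair chance of imitating the best one is also the idea behind the analysis of universal portfolios in \cite{bk}. We claim no novelty for these general devices, only for the resulting proofs.

\section{Problem Setup}

We follow the notation of \cite{zco}. Pairs $(X,Y)$ are drawn from a distribution $\Dc$ with input set $\Xc$. Logarithms are natural, and Lipschitz constants refer to the $\ell_2$ norm.

\medskip
\noindent{\bf Multiclass setup:} A fixed model has logits $\fcl:\Xc\to\R^K$ and prediction $\hat Y=\arg\max_k\fcl(X)_k$. Its version with temperature parameter $\alpha$ is $f_\alpha(X)=\mathrm{sftmx}(\alpha\fcl(X))$. The softmax is $1$-Lipschitz (see \cite{gao}). Indeed, at an output $\bm p$ its Jacobian is the symmetric matrix $\mathrm{diag}(\bm p)-\bm p\bm p^T$, whose quadratic form $\sum_kp_ku_k^2-(\sum_kp_ku_k)^2$ lies in $[0,\tn{\bm u}^2]$.

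\medskip
\noindent{\bf Binary setup:} Here $Y\in\{0,1\}$, and a linear classifier gives label $1$ the probability
\[
f_{\ab,b}(X)=\frac{1}{1+\e^{-(\ab^TX+b)}}.
\]
The prediction $\hat Y_f(X)$ is $1$ exactly when $f(X)\ge1/2$, and the confidence is $\hat P_f(X)=\max(f(X),1-f(X))$. Training minimizes the negative log-likelihood (NLL). Equivalently, it maximizes the product of the probabilities given to the training labels.

When all training labels agree, no finite intercept is optimal. For $n\le4$ samples this has probability at least $2^{1-n}>1/10$ under every distribution, so the statement in \cite{zco} needs a convention. We allow $b=\pm\infty$, which gives the constant classifiers $1$ and $0$. A minimizer over $\tn{\ab}\le R$ then exists by compactness, and its intercept is finite whenever both labels occur. For $n\ge7$ our result does not depend on this convention.

\section{Model Confidence and the Sample Size}

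The first theorem describes two classifiers that are both almost certain on every input, although only the one trained on more data is always right.

\begin{theorem}[{\cite[Theorem 3.1]{zco}}]\label{thm:size}
For every $n\ge1$ there is a distribution $\Dc$, with unit-norm inputs, that has the following property. Let $\eps>0$ and $R\ge6\log(50n+\eps^{-1})$. Let $\Sc_1$ and $\Sc_2$ consist of $n$ and $30n$ i.i.d.\ samples from $\Dc$, and let $f_i$ minimize the NLL on $\Sc_i$ over $\{f_{\ab,b}:\tn{\ab}\le R\}$.
\begin{itemize}
\item With probability at least $9/10$ over $\Sc_1$,
\[
\hat P_{f_1}(X)\ge1-\eps\ \text{ for all }X\in\Xc,\qquad \Pro_\Dc(\hat Y_{f_1}(X)=Y)\le1-\frac1{20n}.
\]
\item With probability at least $9/10$ over $\Sc_2$,
\[
\hat P_{f_2}(X)\ge1-\eps\ \text{ for all }X\in\Xc,\qquad \Pro_\Dc(\hat Y_{f_2}(X)=Y)=1.
\]
\end{itemize}
\end{theorem}

As in \cite{zco}, each dataset has its own probability guarantee. The proof, in Appendix \ref{app:size}, places a rare input at distance $2/3$ from a common input with the opposite label. If the rare input is observed, the two can be separated with margin $R/3$. If it is missed, the common input receives a logit of about $R$, of which at most $2R/3$ is lost on moving to the rare input. In both cases a margin of about $R/3$ remains.

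\medskip
\noindent{\bf Remarks on the original proof:} The rare input in \cite{zco} has mass $1/(20n)$, so $30n$ samples miss it with probability above $1/5$. The proof there computes with $50n$ samples instead. Also, its success bound $0.95-2\e^{-n/100}$ for $\Sc_1$ reaches $9/10$ only when $n\ge369$. Our proof has neither restriction.

\section{Guarantees for Class-wise Temperature Scaling}

Class-wise temperature scaling (CTS) uses the parameter $\alpha_k$ on inputs with $\hat Y=k$. The parameters are tied to a shared value $\alpha_0$ through the constraint set
\[
\Ac=\{\bal=(\alpha_k)_{k=0}^K:\ \alpha_-\le\alpha_0\le\alpha_+,\ \ |\alpha_k-\alpha_0|\le\Gamma\text{ for }1\le k\le K\}.
\]
The loss of $\bal$ on a sample is $\closs(Y,f_{\alpha_{\hat Y}}(X))$. We write $\closs(\bal,\Dc)$ for its expectation and $\closs(\bal,\Sc)$ for its average over a validation set $\Sc$.

\begin{theorem}[{\cite[Theorem 4.1]{zco}, with smaller constants}]\label{thm:cts}
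Let $L_f,L_c>0$ and $0<\delta<1$. Suppose that $\tn{\fcl(X)}\le L_f$ on $\Xc$, and that the per-sample loss takes values in $[0,1]$ and is $L_c$-Lipschitz in its second argument. Let $\Sc$ consist of $n$ i.i.d.\ samples from $\Dc$, and put
\[
h=\frac1{4\sqrt nL_fL_c},\qquad M=\max\Big(1,\frac{\alpha_+-\alpha_-}{h}\Big)\cdot\max\Big(1,\frac{2\Gamma}{h}\Big)^K.
\]
With probability at least $1-\delta$, every minimizer $\bal^\star$ of $\closs(\cdot,\Sc)$ over $\Ac$ satisfies
\begin{equation}\label{eq:main}
\closs(\bal^\star,\Dc)-\min_{\bal\in\Ac}\closs(\bal,\Dc)\le\frac{1+\sqrt{2\log(M/\delta)}}{\sqrt n}.
\end{equation}
If $\alpha_+-\alpha_-\ge2\Gamma$, the right side is at most
\begin{equation}\label{eq:cases}
2\sqrt{\frac{\log(2/\delta)}n}+\sqrt{\frac2n}\cdot
\begin{cases}
\sqrt{\log(1+4(\alpha_+-\alpha_-)\sqrt nL_fL_c)}&\text{if }\Gamma\le\frac1{8\sqrt nL_fL_c},\\[4pt]
\sqrt{\log\frac{\alpha_+-\alpha_-}{2\Gamma}+(K+1)\log(8\Gamma\sqrt nL_fL_c)}&\text{otherwise.}
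\end{cases}
\end{equation}
\end{theorem}

The bound in \cite{zco} is \eqref{eq:cases} with leading constants $8$ and $4$ in place of $2$ and $\sqrt2$. The proof, in Appendix \ref{app:cts}, guesses the temperatures without looking at the data. If the validation set makes some parameter look much better than it is, then it does so for the guess with probability at least $1/M$. But the guess is independent of the data, so this rarely happens.

\medskip
\noindent{\bf Connection to other proofs:} The covering proof can also be shortened, by applying one-sided Hoeffding to loss differences as we do. Against that version our saving is smaller: no cover is built or counted, and no union bound is taken. A PAC-Bayes proof avoids the cover as well, but needs a relative-entropy change of measure, which is replaced here by conditioning.

\section{Conclusions}

Each main theorem of \cite{zco} reduces to one short chain of inequalities. For over-confidence it is \eqref{eq:lik}, which rests on the fact that a product of probabilities is at most each of its factors. For calibration it is \eqref{eq:guess}, which compares the most misleading parameter with a random one. The two regimes of the CTS bound are simply the two branches of $\max(1,2\Gamma/h)$.

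\appendix
\section{Proofs of Main Theorems}

\subsection{Proof of Theorem \ref{thm:size}}\label{app:size}

\begin{proof}
Let $\vb=(1,\sqrt8)/3$, $\wb=(-1,\sqrt8)/3$ and $\Xc=\{\vb,-\vb,\wb\}$. Set $Y=1$ exactly when $X=\vb$. Give $\wb$ mass $1/(12n)$, and split the rest equally between $\vb$ and $-\vb$. The assumption on $R$ gives
\[
\eta:=30n\,\e^{-R/3}\le\frac{30n}{(50n+\eps^{-1})^2}<\min(\eps,1/2).
\]
Suppose that some $\ab$ with $\tn{\ab}\le R$ has margin $\mu$ on $N$ training samples, meaning $(2Y_j-1)\ab^TX_j\ge\mu$ for all $j$. Let $q_j$ be the probability that the NLL minimizer gives to the label $Y_j$ at $X_j$. Its likelihood is at least that of $f_{\ab,0}$, so for every $j$,
\begin{equation}\label{eq:lik}
q_j\ \ge\ q_1\cdots q_N\ \ge\ (1+\e^{-\mu})^{-N}\ \ge\ 1-N\e^{-\mu}.
\end{equation}

\noindent{\bf The large dataset:} $\Sc_2$ contains all three inputs, except with probability at most $\e^{-5/2}+2(13/24)^{30}<1/10$. The vector $\ab=(R,0)$ has margin $R/3$. By \eqref{eq:lik}, $f_2$ then gives every input its correct label with probability at least $1-\eta$.

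\smallskip
\noindent{\bf The small dataset:} $\Sc_1$ misses $\wb$ with probability at least $11/12$; assume that it does. If it contains only one of $\pm\vb$, then $f_1$ is constant, has confidence $1$, and errs on the other. If it contains both, then \eqref{eq:lik} with $\ab=R\vb$ and $\mu=R$ shows that $1-f_1(\vb)$ and $f_1(-\vb)$ are at most $n\e^{-R}\le\eta$. Since $\tn{\vb-\wb}=2/3$, the logits of $f_1$ at $\vb$ and $\wb$ differ by at most $2R/3$. As $1-f_1=1/(1+\e^z)$ at logit $z$, it follows that
\[
1-f_1(\wb)\le\e^{2R/3}\,(1-f_1(\vb))\le n\e^{-R/3}\le\eta.
\]
Thus $f_1$ has confidence at least $1-\eta$ everywhere and errs on $\wb$. In both cases its test error is at least $1/(12n)>1/(20n)$.
\end{proof}

The next two remarks are not needed for the theorem.

\medskip
\noindent{\bf Remark on finite intercepts:} For $n\ge7$ the one-label case can be discarded, because $\Sc_1$ misses $\wb$ and contains both $\pm\vb$ with probability at least $11/12-2^{1-n}>9/10$.

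\medskip
\noindent{\bf Remark on a variant:} The appendix of \cite{zco} actually establishes a version with $50n$ samples in $\Sc_2$ and a separate condition on $R$ for each dataset. It too follows from our construction, with mass $1/(20n)$ on $\wb$. For $\Sc_2$ the condition is $R\ge6\log\max(50n,\eps^{-1})$, and the same argument applies with $\eta=50n\e^{-R/3}$. For $\Sc_1$ the condition is $R\ge3\log m$, where $m=\max(6,\eps^{-1})$. By Hoeffding's inequality, with probability at least $0.95-2\e^{-n/18}$ the sample misses $\wb$ and each of $\pm\vb$ fills at least a third of it. Then $q_j^{n/3}\ge q_1\cdots q_n\ge(1+\e^{-R})^{-n}$, so $q_j\ge1-3\e^{-R}$. The likelihood increases strictly with $\ab^T\vb$, so the optimal weight is $R\vb$ and the logits at $\vb$ and $\wb$ differ by $2R/9$. Hence $1-f_1(\wb)\le3\e^{-7R/9}\le1/m$.

\subsection{Proof of Theorem \ref{thm:cts}}\label{app:cts}

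We use Hoeffding's inequality \cite{hoeffding} in this form: for $t>0$, the average of $n$ independent variables in $[-1,1]$ falls more than $t$ below its mean with probability at most $\e^{-nt^2/2}$.

\begin{proof}
The losses are continuous on the compact set $\Ac$. Fix a minimizer $\bar\bal$ of $\closs(\cdot,\Dc)$, and let
\[
Z(\bal)=\big[\closs(\bal,\Dc)-\closs(\bar\bal,\Dc)\big]-\big[\closs(\bal,\Sc)-\closs(\bar\bal,\Sc)\big].
\]
The second bracket is nonpositive at $\bal^\star$, so the left side of \eqref{eq:main} is at most $\max_\Ac Z$.

Draw a guess $\tilde\bal\in\Ac$ by taking $\tilde\alpha_0$ uniform on $[\alpha_-,\alpha_+]$ and each $\tilde\alpha_k-\tilde\alpha_0$ uniform on $[-\Gamma,\Gamma]$, independently of each other and of $\Sc$. For any given $\bal\in\Ac$, with probability at least $1/M$ all $K+1$ draws land within $h$ of the corresponding values for $\bal$. In that case the temperatures differ by at most $2h$, so the losses on any sample differ by at most $2hL_fL_c=1/(2\sqrt n)$, and $Z(\tilde\bal)\ge Z(\bal)-1/\sqrt n$. Therefore
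\begin{equation}\label{eq:guess}
\frac1M\,\Pro\Big(\max_\Ac Z>t+\frac1{\sqrt n}\Big)\ \le\ \Pro\big(Z(\tilde\bal)>t\big)\ \le\ \e^{-nt^2/2}.
\end{equation}
For the first inequality, condition on $\Sc$ and take $\bal$ to maximize $Z$. For the second, condition on $\tilde\bal$ and apply Hoeffding's inequality to the per-sample loss differences. Choosing $t=\sqrt{2\log(M/\delta)/n}$ proves \eqref{eq:main}.

To obtain \eqref{eq:cases}, note that $(1+\sqrt{2\log(1/\delta)})^2\le2+4\log(1/\delta)\le4\log(2/\delta)$, so
\[
1+\sqrt{2\log(M/\delta)}\le2\sqrt{\log(2/\delta)}+\sqrt{2\log M}.
\]
If $2\Gamma\le h$, then $M\le1+(\alpha_+-\alpha_-)/h$. Otherwise $\alpha_+-\alpha_-\ge2\Gamma>h$, and $M=\frac{\alpha_+-\alpha_-}{2\Gamma}(2\Gamma/h)^{K+1}$. Substituting the value of $h$ gives the two cases.
\end{proof}

\end{document}
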